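# Graph-Theoretic Limits of Structural Controllability for Multi-Agent Systems under Imposed Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lin and Chen showed that a single-leader multi-agent system with switching topology is structurally controllable exactly when its union graph is connected. In their theorem the controller chooses the switching signal. We determine what survives when the weights are fixed first and must work for every signal that runs through all the topologies a prescribed number of times. Such weights exist for every family of topologies with union graph $\mathcal G$ if and only if $\mathcal G$ has a *spanning spider*: a set of paths from the leader that partition the followers. Deciding whether such weights exist is NP-hard for four topologies.

If links are active one at a time, and the weights are nonnegative with no self-feedback, a spanning spider is necessary even against periodic signals. If in addition each follower component has exactly one link to the leader, the largest reachable dimension that can be guaranteed equals the size of the largest spider. For a complete binary tree of $n$ followers led from its root, this is $\log_2(n+1)$. With self-feedback, connectivity remains sufficient against periodic signals.

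## I. Introduction

In many networks of mobile agents, the communication schedule is outside the control designer's hands. Links fail and recover, or a medium access protocol decides which agents talk and for how long. Consensus protocols tolerate this well: joint connectivity over bounded time windows suffices for agreement, whatever the order of the topologies [5]. It is natural to ask whether controllability is equally tolerant.

Leader-follower controllability was introduced by Tanner [2]. Zamani and Lin [3] allowed the link weights to be designed and showed that, for a fixed topology, suitable weights exist exactly when the graph is connected. Liu, Lin and Chen [1] extended this to switching topologies, with the union graph in place of the graph. They concluded that links may be turned on and off provided the union stays connected. Their proof uses the rank criterion of [4], in which the switching signal is a control variable. It therefore provides weights and *some* signal along which the system is controllable.

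Later work on temporal networks [6], [7], [8] prescribes the sequence of topologies and studies generic parameter values. This does not give one weighting that serves all orders and all durations. Controllability along all sufficiently long mode sequences, called pathwise controllability, has been studied for given discrete-time matrices, with an emphasis on decidability [9], [10]. Strong structural results for time-varying systems [11] cover all coefficient values but keep the nonzero pattern fixed. We know of no earlier graph-theoretic characterization for the case where the weights are chosen first and the signal afterwards.

This paper gives one. We show that connectivity must be replaced by the existence of a spanning spider, which is a Hamiltonian path when the leader has one neighbor. This condition is sufficient for every family of topologies. It is necessary whenever each topology is a matching of followers or a single leader link. Necessity holds for all the weights admitted in [1], including asymmetric weights, negative weights and self-weights, and it holds although the leader knows the whole signal in advance. Hence no weaker condition on the union graph can extend the theorem of [1] to imposed switching. For nonnegative consensus weights and one link at a time, the defeating signal can be taken periodic.

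Two ingredients are borrowed. The sufficiency proof uses the total positivity of tridiagonal systems and its interpretation by noncolliding particles [13], [14]. The choice of signs in Lemma 2 adapts Seymour's linear-algebraic argument for two-colouring hypergraphs [15]; see also [16]. Theorem 3 can be read as a counterpart, with durations in place of weights, of the distance bounds for fixed topologies [12].

Section II formulates the problem. Section III proves the characterization for a single leader, and Section IV treats periodic signals. Section V covers several leaders. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries and Problem Formulation

### A. Graph Theory Preliminaries

The leader is vertex $0$ and the followers form the set $F=\{1,\dots,n\}$. A *family of topologies* is a list $\mathcal G_1,\dots,\mathcal G_m$ of simple undirected graphs on $\{0\}\cup F$. Edges are called *links*. The *union graph* $\mathcal G$ contains every link that occurs in some $\mathcal G_k$. A *follower component* is a connected component of $\mathcal G-0$.

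**Definition 1.** A *spider* is a collection of paths in $\mathcal G$, called *legs*, that start at $0$ and are otherwise vertex-disjoint. Its *size* is the number of followers it contains, and it is *spanning* if its size is $n$. The largest size of a spider is denoted by $s(\mathcal G)$.

**Definition 2.** A family is *pairwise* if each $\mathcal G_k$ is either a matching of followers or a single link at the leader. It is *single-link* if it has exactly one topology for each link of $\mathcal G$, consisting of that link alone.

Every single-link family is pairwise.

### B. Multi-agent Structural Controllability under Imposed Switching

We use the model of [1]. While $\mathcal G_k$ is active, follower $v$ obeys
$$\dot x_v=\sum_{u:\,\{u,v\}\in\mathcal G_k} w^k_{vu}(x_u-x_v)+w^k_{vv}x_v .$$
The leader's state $z=x_0$ serves as the input, so that
$$\dot x=A_kx+B_kz. \tag{1}$$
The weights are arbitrary real numbers, zero included. They are *diffusive* if all self-weights $w^k_{vv}$ vanish and all other weights are nonnegative. For single-link families we omit the superscript $k$ from link weights.

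A *signal* $\sigma$ is a finite sequence of *slots*, each consisting of a topology and a positive duration. A *round* is a signal in which every topology occurs. A *$K$-round signal* is a concatenation of $K$ rounds, which may differ from one another. We write $\rho^K$ for $K$ repetitions of a round $\rho$. No minimum dwell time is assumed.

Let $\mathcal R(\sigma)$ be the subspace of states reachable from $x=0$ at the end of $\sigma$, where the input may depend on $\sigma$. The system is controllable along $\sigma$ exactly when $\mathcal R(\sigma)=\mathbb R^n$.

**Definition 3.** System (1) is *pathwise structurally controllable* if there are weights and an integer $K$ such that $\mathcal R(\sigma)=\mathbb R^n$ for every $K$-round signal $\sigma$.

### C. Reachable Subspace and Adjoint System

An *adjoint run* is a solution of $\dot q=A_k^{\top}q$ through a sequence of slots. It is *silent* if $B_k^\top q=0$ throughout each slot.

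**Lemma 1.** A vector $q$ is orthogonal to $\mathcal R(\sigma)$ if and only if the adjoint run from $q$ through the slots of $\sigma$, in reverse order, is silent. Moreover, $\dim\mathcal R(\sigma)$ does not decrease when $\sigma$ is extended at either end.

*Proof.* Let $T$ be the duration of $\sigma$ and $\Phi$ the transition matrix. Reachable states have the form $\int_0^T\Phi(T,t)B_{\sigma(t)}z(t)\,dt$, and the adjoint run is $\tau\mapsto\Phi(T,T-\tau)^\top q$. This proves the first statement. For the second, use zero input in the added slots and the invertibility of $\Phi$. ∎

## III. Pathwise Structural Controllability of Multi-agent System with Single Leader

Given the weights, we draw an *arc* $u\to v$ between distinct followers if $w^k_{vu}\ne0$ for some $k$. Let $O$ be the set of followers $v$ with $w^k_{v0}\neq0$ for some $k$. We first extract an obstruction from the absence of a spanning spider.

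**Lemma 2.** Suppose that $\mathcal G$ has no spanning spider. Fix any weights, and attach a nonzero number $a_{uv}$ to each arc. Then there are a partition $F=Z\cup Y$ and a vector $q^*$ such that:

1. $O\subseteq Z$ and $Y\neq\emptyset$;
2. $q^*$ vanishes on $Z$ and has entries $\pm1$ on $Y$;
3. if $u\in Z$ has an arc into $Y$, the numbers $a_{uv}q^*_v$ on its arcs into $Y$ take both signs.

*Proof.* Call a set $Z$ with $O\subseteq Z\subseteq F$ *admissible* if it can be partitioned into directed paths starting in $O$ so that every arc leaving $Z$ starts at the last vertex of a path. The set $O$, split into single vertices, is admissible. Take a maximal admissible $Z$ and put $Y=F\setminus Z$. Since there is no spanning spider, $Y\ne\emptyset$.

Let $\partial Z$ be the set of vertices of $Z$ with an arc into $Y$. For $S\subseteq\partial Z$, let $N(S)$ be its set of out-neighbors in $Y$. We claim that
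$$|N(S)|>|S|\qquad\text{for all nonempty }S\subseteq\partial Z. \tag{2}$$
Otherwise take a minimal violating set $S$. If $|S|=1$, then $|N(S)|\geq1$ by the definition of $\partial Z$. If $|S|>1$, minimality gives $|N(S)|\ge|N(S\setminus\{u\})|\ge|S|$ for $u\in S$. Thus $|N(S)|=|S|$, and Hall's theorem gives a perfect matching from $S$ to $N(S)$.

Extend the paths ending in $S$ along this matching. Every arc leaving $Z\cup N(S)$ starts in $\partial Z\setminus S$ or in $N(S)$, hence at a last vertex. This contradicts maximality and proves (2).

We now show by induction on $|S|$ that signs on $Y$ can be chosen so that property 3 holds for all $u$ in a given $S\subseteq\partial Z$. The empty case is trivial. For nonempty $S$, (2) gives a nonzero vector $y$ supported on $N(S)$ with
$$\sum_{v\in N(\{u\})}a_{uv}y_v=0\qquad(u\in S).$$
Let $S'$ consist of the vertices of $S$ with no out-neighbor in the support of $y$. Then $S'\ne S$. Choose signs for $S'$ by induction, and on the support of $y$ replace them by the signs of $y$. This does not affect $S'$. For $u\in S\setminus S'$, the displayed sum has a nonzero term and therefore has terms of both signs. ∎

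The next lemma shows what a spider guarantees.

**Lemma 3.** For an arbitrary family, suppose that $\mathcal G$ contains a spider whose legs have at most $\ell$ followers each. There are symmetric diffusive weights such that, for every $(2\ell-1)$-round signal $\sigma$, the space $\mathcal R(\sigma)$ contains the unit vector $e_v$ of every follower $v$ in the spider.

*Proof.* Give all links of leg $a$ the weight $\gamma_a>0$, in every topology where they occur. Give all other links weight zero.

Let $J_r$ be the Laplacian of the unit-weight path $0,1,\dots,r$ with row and column $0$ deleted. It is positive definite. Let $\Lambda$ be the set of all eigenvalues of $J_1,\dots,J_\ell$, and choose the $\gamma_a$ so that the sets $\gamma_a\Lambda$ are pairwise disjoint.

Let $q\perp\mathcal R(\sigma)$ and consider its silent adjoint run. In any slot, leg $a$ contributes to $B_k^\top q$ a linear combination of the functions $e^{-\gamma_a\mu\tau}$ with $\mu\in\Lambda$. Different legs have different exponents, so each contribution vanishes separately.

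Fix a leg, and number its followers $1,\dots,L$ starting next to the leader, where $L\le\ell$. Call $\{i-1,i\}$ link $i$. Let $\Phi$ be the transition matrix of this leg, $T$ the duration of $\sigma$, and $p$ the restriction of $q$ to the leg. We have shown that
$$p^\top\Phi(T,t)e_1=0\quad\text{whenever link 1 is active at time }t. \tag{3}$$
It suffices to find $L$ such times at which the vectors $\Phi(T,t)e_1$ are independent.

Let $\omega$ be the exterior product of $r$ solutions of the unforced system on the leg. Use the basis $e_{i_1}\wedge\dots\wedge e_{i_r}$, indexed by the sets $I=\{i_1<\dots<i_r\}$. The coordinates of $\omega$ satisfy
$$\dot\omega_I=\Big(\sum_{i\in I}(A_k)_{ii}\Big)\omega_I+\gamma_a\sum_{J}\omega_J. \tag{4}$$
Here $J$ ranges over the sets obtained from $I$ by moving one element across an active link to a follower outside $I$. No minus signs arise, because such a move preserves the order of the elements.

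Equation (4) preserves nonnegativity. For a nonnegative solution, positive coordinates stay positive. Also, if $\omega_J>0$ at an interior instant of a slot and $I$ is one active move away from $J$, then $\omega_I>0$ at all later times.

We now move $L$ tokens along the leg. For $1\le j\le L$ and $1\le i\le L-j+1$, token $j$ enters position $i$ during round $2j+i-2$, at an interior instant of a slot containing link $i$. Choose all these instants distinct. The position entered is vacant: if $j>1$, token $j-1$ entered position $i+1$ in the preceding round, earlier tokens are further ahead, and later tokens are behind. All moves are completed by round $2L-1$.

Let $t_j$ be the instant at which token $j$ enters position 1. Start with $\omega=1$, replace $\omega$ by $e_1\wedge\omega$ at each $t_j$, and otherwise let it evolve by (4). The replacement copies $\omega_I$ to the coordinate $\{1\}\cup I$ when $1\notin I$, and all other new coordinates are zero. Hence $\omega$ is always nonnegative, and its coordinate at the set of occupied positions is always positive. At time $T$ this gives
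$$\Phi(T,t_L)e_1\wedge\dots\wedge\Phi(T,t_1)e_1\neq0.$$
By (3), $p=0$. Thus every $q\perp\mathcal R(\sigma)$ vanishes on the spider. ∎

**Remark 1.** The number $2\ell-1$ cannot be lowered in general. Take the path $0,1,\dots,\ell$ with $\ell\geq2$. Let $\mathcal G_1$ contain its odd links and $\mathcal G_2$ its even links, and alternate the rounds $(2,1)$ and $(1,2)$. In $2\ell-2$ rounds, $\mathcal G_1$ is active on $\ell-1$ maximal intervals. In each of them the input affects follower 1 only. Hence $\dim\mathcal R\le\ell-1$ for all weights.

We can now state the main result.

**Theorem 1.** For a pairwise family, system (1) is pathwise structurally controllable if and only if the union graph has a spanning spider. The condition is sufficient for every family.

*Proof. Necessity:* Suppose that there is no spanning spider, and fix arbitrary real weights. For each arc $u\to v$, choose a topology $k(u,v)$ with
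$$a_{uv}:=w^{k(u,v)}_{vu}\neq0.$$
This topology is a matching of followers, so its slots are always silent. Take $Z$, $Y$ and $q^*$ from Lemma 2.

*Claim.* Let $o\in O$ have a directed path to $Y$, and let $\varepsilon>0$. There is $\delta>0$ such that from every $q$ with $\|q-q^*\|<\delta$, some silent run reaches a vector $q'$ with $q'_o=0$ and $\|q'-q^*\|<\varepsilon$.

To prove the claim, let $d\geq1$ be the directed distance from $o$ to $Y$. Choose a path $o=u_0\to\dots\to u_{d-1}=u$ in $Z$ whose last vertex has an arc into $Y$. By Lemma 2, $u$ has out-neighbors $v^\pm\in Y$ with $\pm a_{uv^\pm}q^*_{v^\pm}>0$.

Put $k_i=k(u_{i-1},u_i)$ for $1\le i<d$. For $\theta\in[-1,1]$, let $k_d=k(u,v^+)$ if $\theta\ge0$ and $k_d=k(u,v^-)$ otherwise. Define
$$E_\eta(\theta)=e^{\eta A_{k_1}^\top}\cdots e^{\eta A_{k_{d-1}}^\top}\,e^{\eta|\theta|A_{k_d}^\top}.$$
This matrix is continuous in $\theta$, and for $\eta>0$ it describes a silent run.

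Expand $e_o^\top E_\eta(\pm1)q^*$ in powers of $\eta$. Its terms are
$$q^*_{v_d}\prod_{i=1}^d\frac{\eta^{j_i}}{j_i!}\big(A_{k_i}^{j_i}\big)_{v_iv_{i-1}},\qquad v_0=o.$$
Up to a permutation, each $A_{k_i}$ is block diagonal with blocks of order at most two. So in a nonzero term, either $v_i=v_{i-1}$, or $j_i\ge1$ and $v_{i-1}\to v_i$ is an arc on a link of $\mathcal G_{k_i}$.

A nonzero term also has $v_d\in Y$. Since the distance from $o$ to $Y$ is $d$, all $d$ steps must be arcs. Since the topologies are matchings, the walk must be $u_0,\dots,u_{d-1},v^\pm$. Therefore
$$e_o^\top E_\eta(\pm1)q^*=\eta^d\Big(\prod_{i=1}^{d-1}a_{u_{i-1}u_i}\Big)a_{uv^\pm}q^*_{v^\pm}+O(\eta^{d+1}).$$

Fix $\eta>0$ so small that these two numbers have opposite signs and $\|E_\eta(\theta)q^*-q^*\|<\varepsilon/2$ for all $\theta$. For $q$ close enough to $q^*$, the signs persist and $\|E_\eta(\theta)q-q^*\|<\varepsilon$ for all $\theta$. The intermediate value theorem gives a $\theta$ with $e_o^\top E_\eta(\theta)q=0$. This proves the claim.

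Next we show that, for every finite list of topologies and every $\varepsilon>0$, some silent run from $q^*$ contains the list as a subsequence and ends within $\varepsilon$ of $q^*$. We use induction on the length of the list; the empty list is trivial. Let $k$ be its last entry.

- Suppose $B_k=0$. Realize the shorter list within $\varepsilon/2$, and append a sufficiently short slot of $\mathcal G_k$.
- Suppose $B_k\neq0$. Then $\mathcal G_k$ is a single link $\{0,o\}$ with $o\in O$, and $A_k$ is diagonal. A slot of $\mathcal G_k$ is therefore silent if it starts with $q_o=0$.
  - If $o$ has no directed path to $Y$, then $q_o=0$ along every run from $q^*$. Indeed, the coordinates with no path to $Y$ form an autonomous subsystem of the adjoint equation, and they start at zero. Proceed as in the first case.
  - Otherwise, take $\delta$ from the claim for $\varepsilon/2$. Realize the shorter list within $\delta$, apply the claim, and append a sufficiently short slot of $\mathcal G_k$.

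Apply this to $K$ copies of the list $1,\dots,m$. Reversing the resulting slots gives a $K$-round signal $\sigma$, and Lemma 1 gives $0\neq q^*\perp\mathcal R(\sigma)$. Since the weights and $K$ were arbitrary, necessity follows.

*Sufficiency:* Apply Lemma 3 to a spanning spider. ∎

**Remark 2.** Every graph is the union of its single-link family. Hence *all* families with union $\mathcal G$ are pathwise structurally controllable if and only if $\mathcal G$ has a spanning spider. A particular family that is not pairwise may do better. For example, one connected topology suffices by [3].

Connectivity can be tested in linear time. The new condition is much harder to test.

**Corollary 1.** Deciding pathwise structural controllability of pairwise families is NP-complete, even for $m=4$.

*Proof.* By Theorem 1, a spanning spider is a certificate. For hardness we use the NP-completeness of the Hamiltonian cycle problem for cubic bipartite graphs [17].

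Given such a graph $H$, delete a vertex $v$ with neighbors $a,b,c$. Add six vertices $a',b',c',p,r,y$ and the links
$$aa',\ bb',\ cc',\ pa',\ pb',\ ra',\ rb',\ rc',\ c'y.$$
The resulting follower graph is bipartite with maximum degree three. By König's theorem it can be split into three matchings in polynomial time. The fourth topology is the link $\{0,p\}$.

A spanning spider is now a Hamiltonian path of the follower graph starting at $p$, and it must end at the leaf $y$. Both ends are new vertices, so the path uses exactly two of $aa',bb',cc'$. Its part in $H-v$ closes through $v$ to a Hamiltonian cycle of $H$.

Conversely, a Hamiltonian cycle of $H$ yields one of the paths
$$p\,a'\,a\cdots b\,b'\,r\,c'\,y,\qquad p\,b'\,r\,a'\,a\cdots c\,c'\,y,\qquad p\,a'\,r\,b'\,b\cdots c\,c'\,y. \qquad ∎$$

## IV. Structural Controllability of Multi-agent System under Periodic Switching

The signals in Theorem 1 may need shorter slots as $K$ grows. For diffusive weights and single-link families, one round repeated forever already defeats the leader. Such a signal has a positive dwell time, and it is uniformly jointly connected whenever $\mathcal G$ is connected.

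**Theorem 2.** For a single-link family, the following are equivalent.

1. There are diffusive weights such that every round $\rho$ satisfies $\mathcal R(\rho^K)=\mathbb R^n$ for some $K$.
2. The union graph has a spanning spider.

If these conditions fail, every diffusive weighting is defeated by a round that uses each link exactly once.

*Proof. Necessity:* Fix diffusive weights and suppose that there is no spanning spider. We may assume that every follower is reachable from $O$ by arcs, since otherwise every signal is uncontrollable. Apply Lemma 2 with $a_{uv}=w_{vu}>0$.

We construct a nonzero vector $q$ and a silent run that uses each link once and takes $q$ to a multiple of itself. By Lemma 1, the reversed round $\rho$ then satisfies $q\perp\mathcal R(\rho^K)$ for all $K$.

On a link $\{u,v\}$ between followers, the adjoint equation is
$$\dot q_u=-\dot q_v=g_{uv}(q),\qquad g_{uv}(q)=w_{vu}q_v-w_{uv}q_u.$$
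Along this equation $\dot g_{uv}=-(w_{uv}+w_{vu})g_{uv}$. So, when $g_{uv}(q)\neq0$, a suitable positive duration realizes the *transfer*
$$q\mapsto q-c\,(e_v-e_u) \tag{5}$$
for any $c$ strictly between $0$ and $g_{uv}(q)/(w_{uv}+w_{vu})$.

For each arc $u\to v$ from $Z$ to $Y$, choose a nonzero number $f_{uv}$ with the sign of $q^*_v$, so that $\sum_v f_{uv}=0$ for every $u\in Z$. Property 3 of Lemma 2 makes this possible. Let $Y_0$ be the set of heads of these arcs. For $r\in Y_0$, the number $\mu_r=\sum_{u\in Z}f_{ur}$ is nonzero and has the sign of $q^*_r$.

Every vertex of $Y$ is reachable from $Y_0$ within $Y$. Choose a spanning forest of $Y$ whose roots are the vertices of $Y_0$ and whose arcs point away from the roots. Define a vector $q^0$ that vanishes on $Z$ and, on the tree with root $r$, has entries of the sign of $\mu_r$ that sum to $\mu_r$ and satisfy
$$w_{vu}|q^0_v|>w_{uv}|q^0_u|\qquad\text{on every forest arc }u\to v.$$
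Such entries are obtained by choosing magnitudes successively from the root and then rescaling the tree.

For a forest arc $u\to v$, let $f_{uv}$ be the sum of $q^0$ over the subtree rooted at $v$. Let $\mathcal A$ consist of the forest arcs and the arcs from $Z$ to $Y$. By construction,
$$q^0=\sum_{(u,v)\in\mathcal A}f_{uv}(e_v-e_u),\qquad f_{uv}\,g_{uv}(q^0)>0\quad\text{for }(u,v)\in\mathcal A. \tag{6}$$
The ratios $g_{uv}/f_{uv}$ are bounded below by a positive constant near $q^0$. Hence there is $\eta\in(0,1)$ such that the transfers (5) with $c=\eta f_{uv}$ can be performed one after another from every vector close enough to $q^0$. By (6), their total effect is to subtract $\eta q^0$.

The run has three phases.

*Phase 1.* Activate each link inside $Y$ that is not in the forest for a time $\tau$. This acts on vectors supported in $Y$ by a matrix $P_\tau$, which tends to $I$ as $\tau\to0$. Choose the initial vector
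$$q=\eta\big(P_\tau-(1-\eta)I\big)^{-1}q^0,$$
supported in $Y$. For small $\tau>0$ it is well defined and nonzero, and $P_\tau q$ is as close to $q^0$ as required.

*Phase 2.* Perform the transfers. The result is $P_\tau q-\eta q^0=(1-\eta)q$, which vanishes on $Z$.

*Phase 3.* Activate each remaining link for unit time. These are the links inside $Z$, the links $\{u,v\}$ with $u\in Z$, $v\in Y$ and $w_{vu}=0$, and the leader links. On the first two kinds, $g_{uv}=0$. On a leader link $\{0,v\}$ we have $w_{v0}q_v=0$, because $O\subseteq Z$. So this phase is silent and changes nothing.

The first two phases contain no leader link, so the whole run is silent. It takes $q$ to $(1-\eta)q$, as required.

*Sufficiency:* This follows from Lemma 3. ∎

For a class of graphs that includes all trees, we can determine exactly how many dimensions are lost.

**Theorem 3.** Consider a single-link family in which every follower component has exactly one link to the leader. For every diffusive weighting and every ordering of the links, there are positive durations such that the round $\rho$ using each link once in that order satisfies
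$$\dim\mathcal R(\rho^K)\le s(\mathcal G)\qquad\text{for all }K.$$
Conversely, some diffusive weighting gives $\dim\mathcal R(\sigma)\ge s(\mathcal G)$ for every $(2n-1)$-round signal $\sigma$.

*Proof.* The converse is Lemma 3, so we prove the upper bound.

A spider has at most one leg in each follower component. Thus $s(\mathcal G)$ is the sum, over the components, of the length of a longest path from $0$ into the component. The states of a component do not move during slots belonging to other components. It therefore suffices to treat one component, with leader link $\{0,o\}$. By the second part of Lemma 1, we may rotate the order so that this link comes last. We may also assume $w_{o0}>0$.

Add the arc $0\to o$, and let $F'$ be the set of followers reachable from $0$ by arcs. The other followers stay at zero, so we work in $\mathbb R^{F'}$. Let $h(v)$ be the directed distance from $0$ to $v$, let $\pi(v)$ be the parent of $v$ in a shortest-path tree, and put $d=\max h$. The graph contains a path of length $d$ from $0$, so it suffices to bound the dimension by $d$.

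For parameters $\varepsilon$ and $\gamma\in\mathbb R^{F'}$, give the link $\{\pi(v),v\}$ the duration
$$\gamma_v\,\varepsilon^{h(v)}/w_{v\pi(v)},$$
and give every other link the duration $\varepsilon^{d+1}$. With a constant input $x_0$, one round maps $x$ to $Mx+\alpha x_0e_o$, where $\alpha=1-e^{-\gamma_o\varepsilon}$. Both $M$ and $\alpha$ are analytic in $(\varepsilon,\gamma)$.

Only links at $v$ change $x_v$. All of them except the link to $\pi(v)$ have durations divisible by $\varepsilon^{h(v)+1}$, and the whole state changes by $O(\varepsilon)$ during the round. Hence
$$(Mx+\alpha x_0e_o-x)_v=\varepsilon^{h(v)}L_v(x_0,x), \tag{7}$$
where $L_v$ is a linear form with coefficients analytic in $(\varepsilon,\gamma)$, and
$$L_v(x_0,x)=\gamma_v(x_{\pi(v)}-x_v)\qquad\text{at }\varepsilon=0.$$

Consider the following equations in the unknowns $\gamma,y^1,\dots,y^d\in\mathbb R^{F'}$:
$$L_v(0,y^i)+\varepsilon^{\,i-h(v)}y^i_v=0\qquad(h(v)\le i), \tag{8}$$
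$$\varepsilon^{\,h(v)-i}L_v(0,y^i)+y^i_v=0\qquad(h(v)>i), \tag{9}$$
$$L_v(1,y^1+\dots+y^d)=0\qquad(v\in F'). \tag{10}$$
There are $(d+1)|F'|$ equations and equally many unknowns. At $\varepsilon=0$, a solution is given by $\gamma_v=1$ for all $v$, with $y^i$ the indicator vector of $\{v:h(v)=i\}$.

We check that the Jacobian in the unknowns is nonsingular at this solution. Let $(\delta\gamma,\delta y^1,\dots,\delta y^d)$ lie in its kernel, and set $\delta y^i_0=0$.

- For $h(v)<i$, (8) gives $\delta y^i_v=\delta y^i_{\pi(v)}$. These entries vanish by induction from the leader.
- For $h(v)>i$, (9) gives $\delta y^i_v=0$.
- Equation (10) gives $\sum_i\delta y^i_v=\sum_i\delta y^i_{\pi(v)}$, so these sums vanish. Hence $\delta y^{h(v)}_v=0$ as well.
- For $h(v)=i$, (8) now gives $\delta\gamma_v=0$.

By the implicit function theorem, (8)–(10) have a solution with all $\gamma_v>0$ for small $\varepsilon>0$. In view of (7), this solution satisfies
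$$My^i=(1-\varepsilon^i)y^i,\qquad \alpha e_o=\sum_{i=1}^d\varepsilon^iy^i,\qquad\alpha>0.$$
So the span of $y^1,\dots,y^d$ is $M$-invariant and contains $e_o$.

An arbitrary input acts only in the last slot of each round, and only on $x_o$. Therefore $\mathcal R(\rho^K)=\operatorname{span}\{M^je_o:0\le j<K\}$, and its dimension is at most $d$. ∎

The restriction to diffusive weights in Theorems 2 and 3 cannot be removed. Self-weights restore the criterion of [1] against periodic signals, although by Theorem 1 they do not restore it against all signals.

**Theorem 4.** For any family with connected union graph, there are weights, including self-weights, such that $\mathcal R(\rho^n)=\mathbb R^n$ for every round $\rho$.

*Proof.* Take a spanning tree rooted at $0$, with parent map $\pi$. Let $\chi_v$ be $1$ when the link $\{\pi(v),v\}$ is active and $0$ otherwise. Choose the weights so that
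$$\dot x_v=-v\,x_v+\chi_vx_{\pi(v)},\qquad v=1,\dots,n.$$
Let $\rho$ have duration $P$ and transition matrix $M$. After reordering the followers, $M$ is triangular with the distinct eigenvalues $e^{-vP}$.

By the Cayley–Hamilton theorem, $\mathcal R(\rho^n)=\sum_{j=0}^{n-1}M^j\mathcal R(\rho)$ is $M$-invariant. If it is a proper subspace, it is orthogonal to a real eigenvector of $M^\top$, with eigenvalue $e^{-uP}$ for some $u\in F$. The adjoint run $q(\tau)$ from this eigenvector through repeated reversed rounds is silent. The function $r(\tau)=e^{u\tau}q(\tau)$ is $P$-periodic and satisfies
$$\dot r_v=(u-v)r_v+\sum_{c:\,\pi(c)=v}\chi_cr_c .$$

By periodicity and induction from the leaves, $r_v=0$ unless $v$ lies on the tree path from $u$ to $0$. It follows that $r_u$ is constant. This constant is nonzero, since otherwise the same induction gives $r=0$.

Suppose that $r_c$ never vanishes, where $c$ is on this path and $v=\pi(c)\ne0$. Then $e^{-(u-v)\tau}r_v$ changes by a nonzero amount over every interval of length $P$. If $r_v$ vanished at some time, periodicity would make it vanish one period later, which is impossible.

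Thus the coordinate of the follower next to the leader on this path never vanishes. The run is then not silent when that follower's leader link is active, a contradiction. ∎

## V. Pathwise Structural Controllability of Multi-agent System with Multi-Leader

Now let there be several leaders, with independent inputs and no links between them. Define pairwise and single-link families as before, a leader link being any link from a leader to a follower. With controlled switching, the criterion in [1] is that every follower component be adjacent to a leader. With imposed switching, the components must be replaced by paths.

**Theorem 5.** Theorems 1 and 2 hold for several leaders if the spanning spider condition is replaced by the following one: the followers can be partitioned into paths of $\mathcal G$, each having an end adjacent to a leader.

*Proof. Necessity:* Let $O$ be the set of followers that give a nonzero weight to some leader. Lemma 2 holds with the same proof. Both necessity arguments use only that a topology involving a leader is a single link, whose weight is zero unless its follower lies in $O$. They therefore apply unchanged.

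*Sufficiency:* Keep one leader link at an end of each path, and give the other leader links weight zero. Give all leaders the same input. Merging the leaders turns the paths into a spanning spider, and Lemma 3 applies. ∎

## VI. Numerical Examples

Consider first the single-link family with links $\{0,1\}$, $\{1,2\}$ and $\{1,3\}$. Its union graph is connected, so it is structurally controllable in the sense of [1]. It has no spanning spider.

Give $\{1,2\}$ and $\{1,3\}$ any symmetric weights $a,b>0$. Activate $\{1,2\}$ for time $(\ln2)/(2a)$, then $\{1,3\}$ for time $(\ln3)/(2b)$, and then the leader link for any positive time. After one round,
$$x_2^+=\tfrac14x_1+\tfrac34x_2,\qquad x_3^+=\tfrac14x_1+\tfrac1{12}x_2+\tfrac23x_3.$$
Hence $x_3^+-x_2^+=\tfrac23(x_3-x_2)$ for every input. Unequal weights break the symmetry between agents 2 and 3 in the fixed topology, but these durations cancel that effect.

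If the link $\{2,3\}$ is added, the path $0,1,2,3$ is a spanning spider. Put unit weights on this path and weight zero on $\{1,3\}$. By Lemma 3, the system is then controllable along every five-round signal.

Finally, let $n=2^h-1$ followers form a complete binary tree whose root is the only neighbor of the leader, with links active one at a time. By Theorem 3, the best reachable dimension that diffusive weights can guarantee is $h=\log_2(n+1)$. If the followers instead form a star led from its center, it is $2$ for every $n\geq2$. In both cases controlled switching reaches all $n$ dimensions [1].

## VII. Conclusions and Future Work

We have determined how far the union graph criterion extends when the switching signal is chosen after the weights. The union graphs that guarantee pathwise structural controllability for every family are exactly those with a spanning spider. For single-link families with diffusive weights, this condition is needed even against periodic signals. If each follower component also has exactly one leader link, the largest spider gives the exact dimension that can be guaranteed.

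The defeating durations depend on the weights and may be exceptional. They still matter for design, because the controllability Gramian is continuous in the durations. For a fixed number of rounds, no uniform bound on the control energy holds near a defeating signal.

Two questions remain open. Does Theorem 3 hold when a follower component has several leader links? Which individual families outside the pairwise class are pathwise structurally controllable?
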